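# A Note on the Greedy Algorithm for Optimal Covering Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Patkar and Narayanan proved that a modified greedy algorithm solves *optimal covering augmentation*, on a graph with positive edge weights, in $O(|V|)$ minimization steps. We give a simpler proof, based on one invariant: the weight of the set of discarded edges is a fixed multiple of its rank. The weight grows at every step, so the rank does too. The same invariant certifies optimality. The proof gives the bound $|V|-1$ and allows any minimizer to be used in each step.

**keywords:** Graphic Polymatroids, Greedy Algorithm, Fractional Arboricity, Analysis of Algorithms.

## 1 Introduction

Let $G(V,E)$ be an undirected graph with $n$ vertices and $m\ge1$ edges, without loops or isolated vertices. Each edge $e$ has a **positive** weight $w(e)$ and a real cost $c(e)$. For $X\subseteq E$, write $\mathcal V(X)$ for the set of ends of its edges. Its rank $r(X)$ is $|\mathcal V(X)|$ less the number of components of $(\mathcal V(X),X)$. For $U\subseteq V$, write $\mathcal E(U)$ for the set of edges with both ends in $U$. With $x(X)=\sum_{e\in X}x(e)$, the graphic polymatroid is
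$$GP(\sigma)=\{x\in\mathbf R_+^E \mid x(X)\le\sigma\, r(X)\text{ for all }X\subseteq E\}.$$
The least $\sigma$ with $w\in GP(\sigma)$ is the *fractional arboricity*. *Optimal covering augmentation* asks for a largest total increase of the weights that preserves this number, and for a cheapest increase among the largest ones.

Gabow [5] solved the problem in $O(n^2m\log(n^2/m))$ time by parametric flow methods. Patkar and Narayanan [7] reached the same bound with $O(n)$ ordinary flow computations, once $\sigma$ is known. Barahona [1] gave a comparable bound for the related problem of network reinforcement. Truong and Poggi-Corradini [10] reduced matroid reinforcement to the same augmentation problem, which they solve greedily.

The proof in [7] shows that minimizers are induced subgraphs and that a unique largest one exists. It then shows that the vertex sets of the largest minimizers form a laminar family, and counts iterations by following the maximal members of this family. For optimality, it passes to an auxiliary polymatroid and invokes Edmonds' greedy theorem.

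In this note we reprove the theorem of [7] without any of these steps. We look only at the **union** of the sets discarded so far. One invariant of this union gives both the optimality and the iteration bound.

The ingredients are classical. The closure of tight sets under union, and the use of a chain of tight sets to certify a greedy solution, go back to Edmonds [4]. That rank increases strictly along a chain of tight sets of a positive vector is familiar from the study of extreme points; a recent instance is in Cong and Zhao [2, Lemma 3.2]. Our contribution is to observe that these facts, applied to the discarded edges, make the structural analysis of [7] unnecessary.

## 2 Preliminaries and Notation

Fix $\sigma$ with $w\in GP(\sigma)$. It may be the fractional arboricity or any larger number, and it is positive. A vector is *feasible* if it lies in $GP(\sigma)$. A set $X$ is *tight* for a feasible $x$ if $x(X)=\sigma r(X)$.

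The function $r$ is integer valued and, like every matroid rank function, submodular:
$$r(X)+r(Y)\ge r(X\cup Y)+r(X\cap Y).$$
A vector $x\ge0$ is feasible if and only if
$$x(X)\le\sigma(|\mathcal V(X)|-1)\quad\text{for all nonempty }X\subseteq E.\tag{1}$$
Indeed, feasibility implies (1) because $r(X)\le|\mathcal V(X)|-1$. Conversely, adding (1) over the components of $X$ gives $x(X)\le\sigma r(X)$.

Number the edges $1,\dots,m$ so that $c(1)\le\dots\le c(m)$, and put $E_i=\{1,\dots,i\}$.

## 3 The Modified Greedy Algorithm

When $\sigma$ is the fractional arboricity, the augmentations that preserve it are exactly the feasible vectors $y\ge w$. So we seek a solution of least cost $\sum_e c(e)(y(e)-w(e))$ to the following system.

**System 1** *$y\in GP(\sigma)$, $y\ge w$, and subject to these conditions $y(E)$ is maximum.*

Here is the algorithm of [7], written in terms of the current weights $x$ and the set $D$ of discarded edges.

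**Algorithm Modified-Greedy**

> $x:=w$; $D:=\emptyset$
>
> **while** $D\ne E$ **do**
>
> > let $j$ be the first edge outside $D$
> >
> > $\epsilon:=\min\{\sigma(|\mathcal V(X)|-1)-x(X)\mid j\in X\subseteq E\}$  *(minimization step)*
> >
> > let $\hat X$ attain this minimum
> >
> > $x(j):=x(j)+\epsilon$; $D:=D\cup\hat X$
>
> **endwhile**

In [7], $\hat X$ must be the largest minimizer. We allow any minimizer, so that version is a special case. The loop terminates because $j$ enters $D$.

**Theorem 1** *Let $w\in GP(\sigma)$ be positive. For any choice of minimizers, Modified-Greedy returns a minimum cost solution of System 1 after at most $r(E)\le n-1$ minimization steps.*

### 3.1 Correctness of the Algorithm

**Lemma 1** *Initially and after every iteration, $x$ is feasible, $x\ge w$, and $D$ is tight.*

**Proof:** This holds at the start. Suppose it holds before an iteration. By (1), $\epsilon\ge0$, and raising $x(j)$ by $\epsilon$ keeps $x$ feasible. After this increase, the old set $D$ is still tight, since $j\notin D$, and
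$$x(\hat X)=\sigma(|\mathcal V(\hat X)|-1)\ge\sigma r(\hat X).$$
Feasibility on $D\cap\hat X$ and submodularity now give
$$\begin{aligned}
x(D\cup\hat X)&=x(D)+x(\hat X)-x(D\cap\hat X)\\
&\ge\sigma\big(r(D)+r(\hat X)-r(D\cap\hat X)\big)\ \ge\ \sigma r(D\cup\hat X).
\end{aligned}$$
As $x$ is feasible, equality holds. **q.e.d.**

**Proof of optimality in Theorem 1:** Let $x$ be the output, and let $y\ge w$ be feasible. Fix $i$, and take $D$ at the first moment when it contains $E_i$. The edges chosen as $j$ up to that moment lie in $E_i$, and those chosen later lie outside $D$. Thus $D$ is tight for the output $x$, and $x=w$ on $D\setminus E_i$. Hence
$$(y-w)(E_i)\le(y-w)(D)\le\sigma r(D)-w(D)=(x-w)(D)=(x-w)(E_i).$$
So $y(E_i)\le x(E_i)$ for every $i$. The case $i=m$ shows that $x$ solves System 1. If $y$ is another solution, then $y(E)=x(E)$, and summation by parts gives
$$\sum_{e\in E}c(e)\big(y(e)-x(e)\big)=\sum_{i=1}^{m-1}\big(c(i+1)-c(i)\big)\big(x(E_i)-y(E_i)\big)\ge0.$$
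Therefore $x$ has minimum cost. **q.e.d.**

### 3.2 Bound on the Number of Iterations

**Proof of the bound in Theorem 1:** Every iteration adds to $D$ an edge $j$ of positive weight, and no weight ever decreases. So $x(D)$ strictly increases, even when $\epsilon=0$. By Lemma 1, $x(D)=\sigma r(D)$. Hence the integer $r(D)$ strictly increases, and it can do so at most $r(E)$ times. **q.e.d.**

This completes the proof of Theorem 1. Each minimization step is one maximum flow computation, as we verify in Section 5.1. This gives the running time.

**Theorem 2** *Under the hypotheses of Theorem 1, a minimization step takes $O(nm\log(2+n^2/m))$ time, and Modified-Greedy takes $O(n^2m\log(2+n^2/m))$ time. The same bounds hold if largest minimizers are required.*

Arithmetic operations have unit cost. The summand $2$ matters only for graphs with parallel edges; for simple graphs these are the bounds of [7].

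## 4 Conclusions

The optimality of Modified-Greedy and the bound on its iterations both follow from the tightness of the discarded set. As in [7], the algorithm takes $\sigma$ as input. For completeness, Section 5.2 computes the fractional arboricity with $n-1$ further maximum flows, so parametric flow methods are not needed at any stage. Theorems 1 and 2 do not depend on that section.

## 5 Appendix

### 5.1 Network Flow Model for the Minimization Step

We use two standard results on networks with $N$ nodes and $M$ arcs.

- A maximum flow and a minimum cut can be found in $O(NM\log(2+N^2/M))$ time [6].
- The nodes that cannot reach the sink in the residual network of a maximum flow form the source side of a minimum cut. This set contains the source side of every minimum cut (see [8]).

The network below is a variant of a standard construction [3, 7, 9].

**Proof of Theorem 2:** Orient $G$ arbitrarily, and add a source $s$ and a sink $t$. For each edge $e=(u,v)$, create arcs $(s,u)$ and $(u,v)$, both of capacity $x(e)$. Join every vertex to $t$ by an arc of capacity $\sigma$. Join $s$ to both ends of $j$ by arcs of infinite capacity.

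The finite cuts have source sides $\{s\}\cup U$ with $j\in\mathcal E(U)$. An edge $e=(u,v)$ contributes $x(e)$ to such a cut if $u\notin U$, or if $u\in U$ and $v\notin U$. Otherwise it contributes nothing. The capacity of the cut is therefore
$$\sigma|U|+x(E)-x(\mathcal E(U)).$$
Let $U$ give a minimum cut. For any $X\ni j$, put $W=\mathcal V(X)$. Since $\mathcal V(\mathcal E(U))\subseteq U$ and $X\subseteq\mathcal E(W)$,
$$\sigma|\mathcal V(\mathcal E(U))|-x(\mathcal E(U))\le\sigma|U|-x(\mathcal E(U))\le\sigma|W|-x(\mathcal E(W))\le\sigma|\mathcal V(X)|-x(X).$$
So $\hat X=\mathcal E(U)$ solves the minimization step.

If $X$ is also a minimizer, equality holds throughout, and $W$ gives a minimum cut. Choosing the largest source side for $U$ then gives $X\subseteq\mathcal E(W)\subseteq\mathcal E(U)$. Thus the largest minimizer is available at no extra cost.

The network has $n+2$ nodes and $O(m)$ arcs. The rest of an iteration takes $O(m)$ time, including a scan for the cheapest edge outside $D$, so no sorting is needed. By Theorem 1 there are at most $n-1$ iterations. **q.e.d.**

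### 5.2 Computing the Fractional Arboricity

Gabow [5] computes the fractional arboricity in $O(nm\log(n^2/m))$ time. The following splitting procedure, in the spirit of Newton's method for ratio problems, is slower but fits within the bound of Theorem 2.

For $|A|\ge2$, let $\rho(A)=w(\mathcal E(A))/(|A|-1)$. By (1), the fractional arboricity is $\sigma^*=\max_{A\subseteq V,\,|A|\ge2}\rho(A)$.

Start with the partition $\{V\}$. While some part $A$ has at least two vertices, record $\lambda=\rho(A)$, pick $v\in A$, and minimize
$$g(U)=\lambda(|U|-1)-w(\mathcal E(U))\quad\text{over } v\in U\subseteq A.$$
This takes one flow in the network of Section 5.1, built on the subgraph induced by $A$, with $w,\lambda$ in place of $x,\sigma$ and a single infinite arc $(s,v)$. Since $g(A)=g(\{v\})=0$, we may take a minimizer $U\ne A$. Replace $A$ by $U$ and $A\setminus U$. After $n-1$ splits, all parts are singletons.

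**Proposition 1** *The largest recorded value is $\sigma^*$.*

**Proof:** Every recorded value is at most $\sigma^*$. Choose $W$ with $\rho(W)=\sigma^*$, and consider the first split that separates two vertices of $W$. Then $W\subseteq A$, and both $W\cap U$ and $W\setminus U$ are nonempty. Hence
$$\lambda|W\setminus U|\ \ge\ w(\mathcal E(U\cup W))-w(\mathcal E(U))\ \ge\ w(\mathcal E(W))-w(\mathcal E(W\cap U))\ \ge\ \sigma^*|W\setminus U|.$$
The first inequality restates $g(U\cup W)\ge g(U)$. The second holds because $\mathcal E(W)\setminus\mathcal E(W\cap U)\subseteq\mathcal E(U\cup W)\setminus\mathcal E(U)$. The third follows from $w(\mathcal E(W))=\sigma^*(|W|-1)$ and $w(\mathcal E(W\cap U))\le\sigma^*(|W\cap U|-1)$. So this split records $\lambda=\sigma^*$. **q.e.d.**
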